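\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}

\title{On the Complexity of Recursive Teaching Dimension\\ at the Halving Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive teaching dimension (RTD) of a concept class $\cC$ is at most $k=\lfloor\log|\cC|\rfloor$. We study the problem of deciding whether this bound is attained, for a class given as a matrix with $n$ entries. We show that it has no polynomial-time algorithm unless $\FPT=\Wone$, and no $n^{o(\log n)}$-time algorithm unless $O(\log N)$-Clique has an $N^{o(\log N)}$-time algorithm. The previous hard instances for RTD had a threshold of at most half the bound.

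We also locate the point at which the hardness ends. If $|\cC|\le 2^k+2^{(1-\delta)k}$ for a constant $\delta>0$, the problem can be solved in time $n^{O(1/\delta)}$. This exponent is optimal unless $s$-Clique can be solved in time $f(s)N^{o(s)}$. If $\delta$ is any computable function of $k$ that decreases to zero, then polynomial time is impossible unless $\FPT=\Wone$.
\end{abstract}

\section{Introduction}

A \emph{concept} on a finite domain $X$ is a function $c:X\to\{0,1\}$, and a \emph{concept class} is a nonempty set of concepts. In models of teaching, one asks how many labeled examples a helpful teacher needs to single out a concept from its class.

\begin{definition}[Teaching Set~\cite{SM91,GK95}]
A set $S\subseteq X$ is a \emph{teaching set} of $c\in\cC$ if no other concept of $\cC$ agrees with $c$ on $S$. The smallest size of such a set is denoted by $\TS(c,\cC)$, and $\TD_{\min}(\cC):=\min_{c\in\cC}\TS(c,\cC)$.
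\end{definition}

A teacher and a learner who cooperate can set aside the concepts that are easy to teach, which makes the remaining ones easier. This leads to the following parameter.

\begin{definition}[Recursive Teaching Dimension~\cite{ZLHZ11}]
$\RTD(\cC)$ is the least $d$ for which $\cC$ has an ordering $c_1,\dots,c_m$ with $\TS(c_i,\{c_i,\dots,c_m\})\le d$ for all $i$.
\end{definition}

RTD is at most quadratic in the VC dimension~\cite{HWLW17}, and a matching lower bound was recently announced~\cite{BCIM26}. In terms of the size of the class, there is the \emph{halving bound} $\RTD(\cC)\le\lfloor\log|\cC|\rfloor$ (see~\cite{DFSZ14}; logarithms are to base two).

The halving bound also controls the computational complexity of RTD. Suppose that $\cC$ is given as a $|\cC|\times|X|$ matrix with $n$ entries. Only sets of logarithmic size need to be tried as teaching sets, so brute force computes RTD in time $n^{O(\log n)}$. Manurangsi~\cite{Man23} proved a matching lower bound under the Exponential Time Hypothesis (ETH). He reduced $s$-Dominating Set on $N$ vertices to the question whether $\RTD(\cC)\le s$, for a class with $\binom{2s+1}{s}(N+1)\ge4^s$ concepts. The threshold in these instances is thus at most half of the halving bound, and most of the concepts come from a replication gadget. It is natural to ask how much of this overhead can be removed.

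\subsection{Our contributions}

We show that the threshold can be raised all the way to the halving bound. Let \emph{Extremal-RTD} be the problem of deciding whether an explicitly given class satisfies $\RTD(\cC)=\lfloor\log|\cC|\rfloor$.

\begin{theorem}\label{thm:top}
Extremal-RTD has no polynomial-time algorithm unless $\FPT=\Wone$. It has no $n^{o(\log n)}$-time algorithm unless $O(\log N)$-Clique on $N$-vertex graphs has an $N^{o(\log N)}$-time algorithm.
\end{theorem}

The only overhead left in Theorem~\ref{thm:top} is hidden by the rounding. To measure it, let $k=\lfloor\log|\cC|\rfloor$ and $0<\delta\le1$, and call $\cC$ \emph{$\delta$-lean} if
\[
|\cC|\le 2^k+2^{(1-\delta)k}.
\]
Our next two results show that hardness survives any decrease of the surplus $|\cC|-2^k$ short of a polynomial saving, and that it ends there.

\begin{theorem}\label{thm:alg}
Extremal-RTD on $\delta$-lean classes can be solved in time $f(\delta)\cdot n^{O(1/\delta)}$ for a computable function $f$. The factor $f(\delta)$ is not needed when $k\ge400/\delta^2$.
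\end{theorem}

\begin{theorem}\label{thm:lean}
\begin{enumerate}
\item For no function $f$ can Extremal-RTD on $\delta$-lean classes be solved in time $f(\delta)\cdot n^{o(1/\delta)}$, unless $s$-Clique can be solved in time $g(s)\cdot N^{o(s)}$ for some function $g$.
\item Let $\delta(k)$ be a computable, rational-valued, nonincreasing function that tends to zero. Then Extremal-RTD on $\delta(k)$-lean classes has no polynomial-time algorithm unless $\FPT=\Wone$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:alg} holds because lean classes that are hard to teach are almost linear. We regard concepts as vectors in $\F^X$.

\begin{theorem}\label{thm:structure}
Let $0<\delta\le1$ and $k\ge400/\delta^2$. If $\TD_{\min}(\cC)\ge k$ and $|\cC|\le2^k+2^{(1-\delta)k}$, then $\cC$ lies in an affine subspace of dimension at most $k+4/\delta+1$.
\end{theorem}

The order $1/\delta$ here cannot be improved; see the remark after Lemma~\ref{lem:gadget}.

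\paragraph{On the assumptions.}
ETH implies all the assumptions in Theorems~\ref{thm:top} and~\ref{thm:lean} (see~\cite{CHKX06}; the case of $O(\log N)$-Clique is folklore). A refutation of ETH has recently been claimed, and is discussed in~\cite{DL26}. We therefore do not use ETH, and derive our lower bounds from an unconditional reduction from Clique (Theorem~\ref{thm:red}). We are not aware of an algorithm that contradicts any of our assumptions. The reduction of~\cite{Man23} starts from Dominating Set and also yields W[2]-hardness, which we do not obtain.

\paragraph{Related work.}
Finding a smallest teaching set of a given concept is NP-hard~\cite{SM91}. Quasi-polynomial lower bounds for the VC and Littlestone dimensions appear in~\cite{MR17,Man22}. Compton, Pabbaraju and Zhivotovskiy~\cite{CPZ25} show that the greedy construction of teaching sets can be as poor as the halving bound even when the VC dimension is small. Our question is in the spirit of parameterization relative to a guaranteed value~\cite{MR99}. To our knowledge, it has not been considered for RTD. The idea of placing one concept so that no other can be taught before it comes from~\cite{Man23}.

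\section{Preliminaries}

A \emph{sample} $\sigma$ is a set of labeled domain points, and $\cC_\sigma$ is the set of concepts in $\cC$ consistent with it. A \emph{flat} is a nonempty affine subspace over $\F$, and $\aff(S)$ is the smallest flat containing $S$. On a flat, every coordinate is either constant or balanced. We write $e_j$ for the $j$-th unit vector.

\subsection{Robust Classes}

We call a class \emph{$k$-robust} if $\TD_{\min}(\cC)\ge k$, that is, if no sample of size less than $k$ is consistent with exactly one concept.

\begin{lemma}[\cite{DFSZ14}]\label{lem:char}
$\RTD(\cC)\ge k$ if and only if $\cC$ has a $k$-robust subclass.
\end{lemma}

We will use the following facts freely.

\begin{observation}\label{obs:basic}
\begin{enumerate}
\item (Halving) Every class has a concept with a teaching set of size at most $\lfloor\log|\cC|\rfloor$. In particular, a $k$-robust class has at least $2^k$ concepts.
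\item If $\cC$ is $k$-robust and $|\sigma|=j\le k$, then $\cC_\sigma$ is empty or $(k-j)$-robust. Hence it is empty or has at least $2^{k-j}$ concepts.
\item A sample of size less than $k$ is consistent with an even number of points of a $k$-dimensional flat. Hence such a flat is $k$-robust.
\end{enumerate}
\end{observation}

For the first item, repeatedly pick a nonconstant coordinate and keep the concepts with its minority label. The other two items are immediate.

\subsection{Isoperimetry}

By the edge-isoperimetric inequality~\cite{Har64}, at least $\min\{|S|,2^j-|S|\}$ edges of the cube $\{0,1\}^j$ leave any set $S$ of vertices. It has the following consequence.

\begin{observation}\label{obs:color}
If a coloring of the vertices of a cube has at most $b$ bichromatic edges, then all but at most $2b$ vertices have the same color.
\end{observation}

Indeed, if some color covers more than half of the cube, we apply the inequality to its complement. Otherwise we sum the inequality over all colors and get $2^j\le2b$.

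\subsection{Clique and Subspace Avoidance}

The $s$-Clique problem asks whether an $N$-vertex graph has $s$ pairwise adjacent vertices. It is W[1]-complete with parameter $s$~\cite{DF95}. We first turn it into the problem of finding a large subspace that avoids a given set, which is the critical problem of Crapo and Rota~\cite{CR70}. The first property below is what makes the instances useful for teaching.

\begin{lemma}\label{lem:base}
Let $G$ be an $N$-vertex graph, let $s\ge2$ and $t\ge7\log N+1$ be integers, and put $\rho=t+s+4$. In time $2^{O(\rho)}$, one can construct $D\subseteq\F^\rho\setminus\{0\}$ such that:
\begin{enumerate}
\item No flat of codimension at most $t$ meets $D$ in exactly one point.
\item Some linear subspace of codimension at most $t$ is disjoint from $D$ if and only if $G$ has an $s$-clique.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:base}.

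\section{Main Reduction}

Both of our lower bounds come from the following reduction.

\begin{theorem}\label{thm:red}
Let $G$ be an $N$-vertex graph, and let $s\ge2$ and $t\ge7\log N+1$ be integers. In time $2^{O(s+t)}$, one can construct a class $\cC$ with $k:=\lfloor\log|\cC|\rfloor\ge t$ such that $\RTD(\cC)<k$ if and only if $G$ has an $s$-clique. If $t\ge16(s+3)\log(s+3)$, then $\cC$ can moreover be made $\frac1{10s}$-lean.
\end{theorem}

We first derive the lower bounds from it.

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Take $t=\lceil7\log N\rceil+1$. The reduction runs in time $2^{O(s)}N^{O(1)}$, so a polynomial-time algorithm for Extremal-RTD puts Clique in FPT. When $s=O(\log N)$ we have $n=N^{O(1)}$, which gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lean}]
For the first item, take the least $t$ that satisfies both conditions of Theorem~\ref{thm:red}. Then $n=s^{O(s)}N^{O(1)}$ and $1/\delta=10s$, so the assumed algorithm solves $s$-Clique in time $g(s)N^{o(s)}$.

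For the second item, increase $t$ further until $\delta(t)\le\frac1{10s}$. Since $k\ge t$, the resulting class is $\delta(k)$-lean. The reduction runs in time $g(s)N^{O(1)}$ for a computable $g$.
\end{proof}

Here is an informal account of the construction.

\paragraph{Overview I: The Deficit.}
View $R=\F^\rho$ as a concept class whose domain points are the linear forms. It is $\rho$-robust and has exactly $2^\rho$ concepts. By Lemma~\ref{lem:base}, its subclass $D\cup\{0\}$ is $(t+1)$-robust if and only if $G$ has no $s$-clique. The threshold $t+1$ falls short of $\rho$ by $a:=s+3$.

\paragraph{Overview II: Paying the Deficit.}
We take the product of $R$ with a class $P$ of fewer than $2^{\kappa+1}$ concepts. All concepts of $P$ need at least $\kappa$ examples, and the zero concept needs $\kappa+a$. We then replace the copy of $R$ over the zero concept by $D\cup\{0\}$. This makes $(0,0)$ teachable with fewer than $\kappa+\rho$ examples exactly when $G$ has an $s$-clique.

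\paragraph{Overview III: Forcing a Collapse.}
To lower RTD, removing $(0,0)$ must destroy every robust subclass. We therefore keep the point $0\in R$ only over a subclass $Q\subseteq P$ that collapses when it loses its zero concept. Once this slice is gone, only $2^\rho-1$ points of $R$ are in use, and halving saves one example. The concepts of $P\setminus Q$ make up for their missing point by needing one extra example.

\subsection{Proof of Theorem~\ref{thm:red}}

The overview calls for the following object.

\begin{definition}\label{def:gadget}
Let $a\ge2$ and $|Y|=\kappa+a$. A \emph{$(\kappa,a)$-gadget} is a pair of classes $Q\subseteq P\subseteq\F^Y$ with $0\in Q$ such that:
\begin{enumerate}
\item[(G1)] $P$ contains every unit vector.
\item[(G2)] $Q$ is $\kappa$-robust, but $Q\setminus\{0\}$ has no $\kappa$-robust subclass.
\item[(G3)] $\TS(u,P)\ge\kappa+1$ for every $u\in P\setminus Q$.
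\item[(G4)] $|P\setminus Q|\ge2$ and $|P|<2^{\kappa+1}$.
\end{enumerate}
\end{definition}

We need two gadgets. The first has $\kappa$ linear in $a$, and the second is lean. In the first, $Q$ is a symmetric difference of two flats. Such sets are familiar as supports of low-weight Reed--Muller codewords~\cite{KT70}.

\begin{lemma}[Gadgets]\label{lem:gadget}
For every $a\ge2$, the following can be constructed in time $2^{O(\kappa+a)}$.
\begin{enumerate}
\item A $(\kappa,a)$-gadget with $\kappa=2a$.
\item For every integer $\ell\ge16\log a$, a $(\kappa,a)$-gadget with $\kappa=a(\ell-1)$ and $|P|\le2^\kappa+2^{\kappa-\ell/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First gadget.} Partition $Y$ into $Y_1,Y_2,Z$ of sizes $a-1$, $a$ and $a+1$. Define
\begin{align*}
A&=\{u: u|_{Y_2}=0\},\\
B&=\{u: u|_{Y_1}=0\text{ and }u|_Z\text{ has odd weight}\},\\
B'&=\{u:u|_{Y_1}=0\text{ and }u|_Z=0\}.
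\end{align*}
Let $P=A\cup B\cup B'$ and $Q=A\triangle B$. Both $A$ and $B$ are flats of dimension $\kappa=2a$. We have $|A\cap B|=|B'|=2^a$, $A\cap B'=\{0\}$ and $B\cap B'=\emptyset$. Hence $0\in Q$, $|P|=2^{\kappa+1}-1$, and $P\setminus Q=(A\cap B)\cup(B'\setminus\{0\})$. This gives (G4). Every unit vector lies in $A$ or $B'$, which gives (G1).

For (G3), note that a teaching set of $u$ contains every $j$ with $u+e_j\in P$. If $u\in A\cap B$, all $3a$ coordinates have this property. If $u\in B'$, the $2a+1$ coordinates of $Y_2\cup Z$ have it.

For (G2), a sample of size less than $\kappa$ is consistent with an even number of points of $A$ and of $B$, and hence of $Q$. So $Q$ is $\kappa$-robust. Suppose that $Q'\subseteq Q\setminus\{0\}$ is $\kappa$-robust. We apply Observation~\ref{obs:basic}(2) twice.
\begin{itemize}
\item The sample $u|_Z=0$ has size $a+1$. It is consistent with exactly $2^{\kappa-(a+1)}$ points of $Q$, one of which is $0\notin Q'$. So it is consistent with no point of $Q'$. In particular, $e_j\notin Q'$ for $j\in Y_1$.
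\item For $j\in Y_1$, the sample $u_j=1$ is consistent with exactly $2^{\kappa-1}$ points of $Q$, one of which is $e_j\notin Q'$. So it is consistent with no point of $Q'$.
\end{itemize}
Thus all points of $Q'$ vanish on $Y_1$. The points of $Q$ that vanish on $Y_1$ are the $2^\kappa-2^a$ points of $B\setminus A$ and the $2^a$ even-weight vectors supported on $Z$. Since $0$ is among them, $|Q'|<2^\kappa$, a contradiction.

\emph{Second gadget.} Partition $Y$ into $a$ blocks of size $\ell$. Let $Q$ be the set of vectors that have even weight in every block. Obtain $P$ by adding all vectors that have weight one in one block and even weight in the others. Then (G1) is clear. Since $Q$ is a flat of dimension $\kappa$ and $|Q\setminus\{0\}|<2^\kappa$, (G2) holds.

Let $u\in P\setminus Q$. Flipping one coordinate of its odd block, or two coordinates of any other single block, gives another point of $P$. So a teaching set of $u$ contains the whole odd block and all but at most one coordinate of each other block. This is at least $\kappa+1$ coordinates, which gives (G3).

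Finally, $|P\setminus Q|=2a\ell\cdot2^{\kappa-\ell}$. Our assumption on $\ell$ implies $2a\le2^{\ell/4}$ and $\ell\le2^{\ell/4}$. This gives the size bound and (G4).
\end{proof}

We remark that the class $P$ of the second gadget is $\kappa$-robust, is $\frac1{2a}$-lean, and has affine dimension $\kappa+a$, with $\kappa$ as large as we wish. Thus Theorem~\ref{thm:structure} is tight up to the constant factor in front of $1/\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $D$ and $\rho$ be as in Lemma~\ref{lem:base}. Put $R=\F^\rho$ and $a=s+3$, so that $\rho=t+a+1$. Let $(Q,P)$ be a $(\kappa,a)$-gadget on $Y$, and put $k=\kappa+\rho$. We build the class as follows.
\begin{itemize}
\item The domain consists of $Y$ and of all linear forms on $R$.
\item A pair $(u,r)\in\F^Y\times R$ denotes the concept that equals $u$ on $Y$ and maps each form $\phi$ to $\phi(r)$.
\item The class is
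\[
\cC=\big(\{0\}\times(D\cup\{0\})\big)\ \cup\ \big((Q\setminus\{0\})\times R\big)\ \cup\ \big((P\setminus Q)\times(R\setminus\{0\})\big).
\]
\end{itemize}
Note that $(u,0)\in\cC$ if and only if $u\in Q$, and that $(u,r)\in\cC$ whenever $u\in P\setminus\{0\}$ and $r\ne0$. By (G2) and (G4),
\[
2^k\le(2^\kappa-1)2^\rho+2(2^\rho-1)\le|\cC|\le|P|\cdot2^\rho<2^{k+1}.
\]
Hence $k=\lfloor\log|\cC|\rfloor$, and clearly $k\ge t$.

For the first assertion of the theorem, we use the first gadget. For the second, we use the second gadget with $\ell=\lceil\rho/a\rceil\ge16\log a$. In that case $\kappa<\rho$, so $\ell/2\ge k/(4a)\ge k/(10s)$. Since $|\cC|\le2^k+2^{k-\ell/2}$, the class is $\frac1{10s}$-lean. With either gadget, the construction takes time $2^{O(s+t)}$.

\paragraph{Completeness.}
Suppose that $G$ has an $s$-clique, and assume for contradiction that $\cC'\subseteq\cC$ is $k$-robust. By Lemma~\ref{lem:base}, there are at most $t$ linear forms whose common kernel is disjoint from $D$. Together with $Y$, they form a teaching set of $(0,0)$ of size at most $\kappa+a+t=k-1$. Hence $(0,0)\notin\cC'$.

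The condition $r=0$ is expressed by a sample of size $\rho$. So the set $\{u:(u,0)\in\cC'\}$ is empty or $\kappa$-robust. It is contained in $Q\setminus\{0\}$, and so it is empty by (G2).

Thus fewer than $2^\rho$ values of $r$ occur in $\cC'$, and halving isolates one of them with at most $\rho-1$ forms. Fewer than $2^{\kappa+1}$ concepts remain, and halving isolates one of them with at most $\kappa$ further examples. This contradicts $k$-robustness. By Lemma~\ref{lem:char}, $\RTD(\cC)<k$.

\paragraph{Soundness.}
Suppose that $G$ has no $s$-clique. We show that $\cC$ itself is $k$-robust. Consider a sample consistent with $(u,r)\in\cC$ that has $i$ examples in $Y$ and $j$ linear forms, where $i+j\le\kappa+\rho-1$. Let $U$ be the set of points of $P$ consistent with the former, and let $L$ be the flat of points of $R$ consistent with the latter. We must find a second concept of $\cC$ in $U\times L$.

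We first note that
\begin{equation}\label{eq:other}
\text{if $i<\kappa$, or if $i=\kappa$ and $u\notin Q$, then }U\setminus\{0,u\}\ne\emptyset.
\end{equation}
Indeed, if $0\in U$, then by (G1) the set $U$ contains $\kappa+a-i\ge2$ unit vectors. If $0\notin U$, it suffices that $|U|\ge2$, which follows from (G2) or (G3). We now distinguish three cases.
\begin{itemize}
\item Case I: $i<\kappa$. If $r\ne0$, take $(u',r)$ with $u'\in U\setminus\{0,u\}$, using~\eqref{eq:other}. If $r=0$, then $u\in Q$. By (G2) there is another $u'\in Q\cap U$, and we take $(u',0)$.

\item Case II: $i\ge\kappa$ and $u\ne0$. Here $j\le\rho-1$, so $|L|\ge2$. If $u\in Q$, take $(u,r')$ with $r'\in L\setminus\{r\}$. Otherwise $r\ne0$. If $i=\kappa$, take $(u',r)$ with $u'$ given by~\eqref{eq:other}. If $i>\kappa$, then $|L|\ge4$, and we take $(u,r')$ with $r'\in L\setminus\{0,r\}$.

\item Case III: $i\ge\kappa$ and $u=0$. Again $|L|\ge2$. If $i<\kappa+a$, then $U$ contains a unit vector $u'$, and we take $(u',r')$ with $r'\in L\setminus\{0\}$. If $i=\kappa+a$, then $j\le t$. When $r\in D$, Lemma~\ref{lem:base}(1) gives another point $r'\in L\cap D$. When $r=0$, the flat $L$ is a linear subspace, and Lemma~\ref{lem:base}(2) gives a point $r'\in L\cap D$. In both situations we take $(0,r')$.
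\end{itemize}
Hence $\RTD(\cC)=k$, which completes the proof.
\end{proof}

\section{The Algorithm for Lean Classes}

We prove Theorem~\ref{thm:structure} in two steps. We first show that most concepts lie in one $k$-dimensional flat. We then show that the exceptional concepts add few dimensions.

\subsection{Most Concepts Lie in a Flat}

Define the \emph{surplus} of a $j$-robust class $\cD$ to be $|\cD|-2^j\ge0$. If $j\ge1$, splitting $\cD$ along a nonconstant coordinate gives two $(j-1)$-robust classes, whose surpluses add up to that of $\cD$. For a set $I$ of coordinates, let $\Gamma(\cD,I)\subseteq\{0,1\}^I$ be the set of patterns realized by exactly one concept of $\cD$.

\begin{lemma}\label{lem:boundary}
Let $\cD$ be $j$-robust with surplus $m$, let $|I|=j$, and let $\Gamma=\Gamma(\cD,I)$. Then $|\Gamma|\le jm$ or $|\Gamma|\ge2^j-jm$.
\end{lemma}

\begin{proof}
By isoperimetry, it suffices to show that at most $m$ edges in each direction $i\in I$ leave $\Gamma$. Split $\cD$ along the coordinates of $I\setminus\{i\}$ one after another, skipping a coordinate in any part on which it is constant. The final parts correspond to the patterns realized on $I\setminus\{i\}$. A part produced by $b$ splits is $(j-b)$-robust, and the surpluses of the parts add up to $m$.

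Let $p\in\Gamma$ and $p+e_i\notin\Gamma$, and consider the part containing the concept with pattern $p$. Its $b$ splitting coordinates and $i$ form a teaching set of that concept, so $b=j-1$. The part has at least two concepts, so the pattern $p+e_i$ is realized. As $p+e_i\notin\Gamma$, it is realized at least twice. The part therefore has at least three concepts, and its surplus is at least one. Different edges in direction $i$ give different parts.
\end{proof}

\begin{lemma}\label{lem:stability}
Let $k\ge2$, and let $\cC$ be $k$-robust with surplus $m<2^k/(3k)$. Then there is a flat $A$ of dimension at most $k$ with $|\cC\setminus A|\le6k^3m$.
\end{lemma}

\begin{proof}
Let $\cD_k=\cC$. For $j=k,\dots,1$, pick a coordinate $x_j$ that is nonconstant on $\cD_j$, and let $\cD_{j-1}$ be the smaller part of the split. Then $\cD_j$ is $j$-robust with surplus $m_j\le2^{j-k}m$. In particular, $jm_j<2^j/3$ and $m_0=0$.

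Put $\Gamma_j=\Gamma(\cD_j,\{x_1,\dots,x_j\})$. We claim that $|\Gamma_j|\ge2^j-jm_j$. This holds for $j=0$. For $j\ge1$, appending the chosen label of $x_j$ maps $\Gamma_{j-1}$ into $\Gamma_j$, so by induction
\[
|\Gamma_j|\ge|\Gamma_{j-1}|\ge\tfrac23\cdot2^{j-1}>jm_j.
\]
The claim now follows from Lemma~\ref{lem:boundary}. Thus $\Gamma:=\Gamma_k$ misses at most $km$ points of $\{0,1\}^k$.

For $p\in\Gamma$, let $c(p)$ be the concept with pattern $p$. For $p\notin\Gamma$, let $c(p)=0$. Consider a square of the cube with all four corners in $\Gamma$. Its four concepts are exactly those consistent with a sample of size $k-2$, so they form a $2$-robust class. No coordinate splits them in ratio $1:3$, and hence they sum to zero.

Fix $i$. The edges $\{p,p+e_i\}$ are the vertices of a $(k-1)$-dimensional cube, and we color each by $c(p)+c(p+e_i)$. Two adjacent ones receive different colors only if their square has a corner outside $\Gamma$. There are at most $k^2m$ such squares. By Observation~\ref{obs:color}, all but at most $2k^2m$ edges in direction $i$ have the same color $v_i$.

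Now color each $p\in\{0,1\}^k$ by $c(p)+\sum_ip_iv_i$. At most $2k^3m$ edges are bichromatic, so all but at most $4k^3m$ vertices have the same color $v_0$. The flat $A=v_0+\mathrm{span}(v_1,\dots,v_k)$ therefore contains at least $2^k-km-4k^3m$ concepts of $\cC$. Since $|\cC|=2^k+m$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

The next lemma improves a weak bound on the dimension to a strong one.

\begin{lemma}\label{lem:closure}
Let $A\subseteq F$ be flats of dimensions $k$ and $k+p$, where $p\le\lambda/2-2$. There is a flat $F^\circ\supseteq A$ of dimension at most $k+2k/\lambda+1$ that contains every $(k-1)$-robust class $\cD\subseteq F$ with $|\cD\setminus A|\le2^{k-\lambda}$.
\end{lemma}

\begin{proof}
Choose a set $J$ of $k+p$ coordinates on which $F$ projects bijectively, and identify $F$ with $\F^J$. Start with $F^\circ=A$. As long as some $c\in F\setminus F^\circ$ satisfies $c+e_j\in F^\circ$ for at least $\lambda/2$ indices $j\in J$, replace $F^\circ$ by $\aff(F^\circ\cup\{c\})$. Each step raises the dimension by one. It also makes these vectors $e_j$ directions of $F^\circ$, which they were not before. So there are at most $(k+p)/(\lambda/2)\le2k/\lambda+1$ steps.

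Suppose that a class $\cD$ as in the statement is not contained in the final $F^\circ$. By halving, there are $c\in\cD\setminus F^\circ$ and $S\subseteq J$ with $|S|\le k-\lambda$ such that $S$ is a teaching set of $c$ in $\cD\setminus F^\circ$.

Let $h$ be a uniformly random affine function on $\F^J$ that vanishes on $F^\circ$ and has $h(c)=1$. Let $S_h\subseteq J$ be the set of variables that appear in $h$. Every point of $F^\circ$ differs from $c$ on $S_h$, so $S\cup S_h$ is a teaching set of $c$ in $\cD$.

To estimate its size, consider the quotient of $\F^J$ by the directions of $F^\circ$. The linear part of $h$ is a uniformly random linear form on this quotient, subject to taking the value $1$ on the vector from $F^\circ$ to $c$. The image of $e_j$ equals this vector exactly when $c+e_j\in F^\circ$, which holds for fewer than $\lambda/2$ indices $j$. Every other $j$ lies in $S_h$ with probability at most $1/2$. Hence
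\[
\mathbb{E}\,|S\cup S_h|<\frac{|J|+|S|+\lambda/2}{2}\le k+\frac{p-\lambda/2}{2}\le k-1.
\]
This contradicts the $(k-1)$-robustness of $\cD$.
\end{proof}

We obtain the weak bound by induction, adding the exceptional concepts a few dimensions at a time.

\begin{lemma}\label{lem:rank}
Let $k\ge1$ and $\lambda\ge10\sqrt k$. If $\cC$ is $k$-robust and $A$ is a $k$-dimensional flat with $|\cC\setminus A|\le2^{k-\lambda}$, then $\dim\aff(A\cup\cC)\le k+2k/\lambda+1$.
\end{lemma}

\begin{proof}
We use induction on $k$ with $\lambda$ fixed. Put $\cE=\cC\setminus A$ and $T=2k/\lambda+1$, and note that $2T\le\lambda/2-2$. There is nothing to prove if $\cE$ is empty, which is always the case when $k<\lambda$.

Let $x$ be a coordinate that is nonconstant on $\cE$. It is also nonconstant on $A$. Otherwise one side of the split of $\cC$ along $x$ would be a $(k-1)$-robust subclass of $\cE$, whereas $|\cE|<2^{k-1}$. Choose a minority label of $x$ on $\cE$, and let $\cC^x$ and $A^x$ be the parts of $\cC$ and $A$ with that label. Then $\cC^x$ is $(k-1)$-robust, $A^x$ is a flat of dimension $k-1$, and $|\cC^x\setminus A^x|\le2^{k-1-\lambda}$. By induction, $\aff(A^x\cup\cC^x)$ is spanned by $A^x$ and at most $T$ further points. So adding $\cC^x$ to any flat that contains $A$ raises its dimension by at most $T$.

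Starting from $A$, add the classes $\cC^x$ one at a time, taking the affine hull after each addition. We claim that the dimension never exceeds $k+T$. If this holds before an addition, then the new flat $F$ has dimension at most $k+2T$, and Lemma~\ref{lem:closure} applies to it. The flat $F^\circ$ contains $A$ and all classes added so far, and these span $F$. Thus $\dim F\le\dim F^\circ\le k+T$.

A concept of $\cE$ that lies in no $\cC^x$ has a prescribed label at every coordinate, so there is at most one. Finally, add $\cC$ itself. The dimension becomes at most $k+T+1\le k+2T$, and one more application of Lemma~\ref{lem:closure} shows that it is at most $k+T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\lambda=\delta k/2\ge10\sqrt k$. The surplus $m$ of $\cC$ is at most $2^{k-2\lambda}$, and $6k^3\le2^\lambda$. By Lemma~\ref{lem:stability}, there is a flat $A$ of dimension at most $k$ with $|\cC\setminus A|\le2^{k-\lambda}$. As $|A|>2^{k-1}$, its dimension is exactly $k$. Now apply Lemma~\ref{lem:rank}.
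\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

If $k<400/\delta^2$, we delete repeated columns. The size of the matrix is then bounded in terms of $\delta$, and we use brute force. So assume $k\ge400/\delta^2$. Put $m=|\cC|-2^k\le2^{k-20\sqrt k}$ and $T=\lfloor4/\delta+1\rfloor\le k$. By Lemma~\ref{lem:char}, we must decide whether $\cC$ has a $k$-robust subclass $\cC'$.

\paragraph{Finding the flat.}
Any set of more than $2^{k-1}$ vectors contains $k+1$ affinely independent ones. Since $(m+1)(k+1)<2^{k-1}$, we can greedily find $m+1$ disjoint affinely independent subsets of $\cC$, each of size $k+1$. If $\cC'$ exists, it omits at most $m$ concepts, and so it contains one of these subsets. By Theorem~\ref{thm:structure}, $\aff(\cC')$ is spanned by that subset and at most $T$ further concepts. We enumerate all $|\cC|^{O(1/\delta)}$ flats $F$ spanned in this way.

\paragraph{Peeling inside the flat.}
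Let $\dim F=k+p$, where $0\le p\le T$, and let $c\in\cD\subseteq F$. We claim that $\TS(c,\cD)<k$ if and only if there is a sample $\sigma$ such that $H=F_\sigma$ has dimension $p+1$ and $H\cap\cD=\{c\}$. Indeed, a teaching set of size less than $k$ cuts out a flat of dimension at least $p+1$, and we can add examples labeled by $c$ until the dimension is exactly $p+1$. Conversely, $H$ has codimension $k-1$ in $F$, so $k-1$ examples of $\sigma$ suffice to cut it out.

There are at most $|F|^{p+2}=|\cC|^{O(1/\delta)}$ flats $H\subseteq F$ of dimension $p+1$. To test whether $H$ has the form $F_\sigma$, we let $\sigma$ consist of all coordinates that are constant on $H$, with their values. We can therefore test whether $\TS(c,\cD)<k$ in time $n^{O(1/\delta)}$.

For each $F$, start with $\cD=\cC\cap F$ and remove concepts with $\TS(c,\cD)<k$ one at a time, for as long as possible. Accept if, for some $F$, a nonempty class remains. Such a class is $k$-robust. Conversely, no concept of a $k$-robust subclass of $\cC\cap F$ is ever removed. The algorithm is thus correct, and it runs in time $n^{O(1/\delta)}$. \qed

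\section{Conclusion and Open Questions}

Under standard assumptions on Clique, computing RTD remains hard at the halving bound, and it becomes easy there once the surplus $|\cC|-2^k$ is polynomially smaller than $|\cC|$.

The instances behind Theorem~\ref{thm:top} have nearly $2^{k+1}$ concepts. With $s=\Theta(\log N/\log\log N)$, Theorem~\ref{thm:red} gives instances of polynomial size with only $(1+o(1))2^k$ concepts. Can $s=\Theta(\log N)$ be reached with so few concepts? A related question is whether Theorem~\ref{thm:structure} extends from $\delta\ge20/\sqrt k$ down to $\delta$ of order $(\log k)/k$.

We also do not know whether Dominating Set, or the general problem of computing RTD, reduces to Extremal-RTD. Our reduction relies on a hard class whose rank over $\F$ is logarithmic, and Dominating Set does not appear to supply one.

\appendix

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

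Let $G=(V,E)$. We use the standard device of encoding vertices by the columns of a parity-check matrix. Choose vectors $v_u\in\F^t$ for $u\in V$ such that any eight or fewer of them are linearly independent. This can be done greedily, because each new vector has to avoid at most $N^7<2^t$ sums of earlier ones. Put
\[
W_0=\{0\},\qquad W_1=\{v_u:u\in V\},\qquad W_2=\{v_u+v_w:uw\in E\}.
\]

We claim that no $W_i$ contains a three-dimensional flat. Suppose that one does. Each point of $W_i$ is the image of a unique vector of weight $i$ in $\F^V$ under the linear map $e_u\mapsto v_u$. If four points of $W_i$ sum to zero, then so do these preimages, because their sum has weight at most eight. The preimages of the flat therefore form a flat of eight vectors, all of weight $i\le2$. Each nonconstant coordinate contributes $1/2$ to the average weight, so there are at most four such coordinates. But then the flat has at most $\binom42=6$ vectors, a contradiction. Since a four-dimensional flat splits into two three-dimensional ones, every flat of dimension at least four has at least two points outside $W_i$.

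Write $|z|$ for the Hamming weight of $z$, and define
\[
D_0=\{(x,z)\in\F^t\times\F^s:\ |z|\le2\text{ and }x\notin W_{|z|}\},\qquad D=D_0\times\F^4.
\]
Then $0\notin D$, and $D$ can be constructed in time $2^{O(\rho)}$. We verify the two properties.

\begin{enumerate}
\item Let $L$ be a flat of codimension at most $t$ that contains $(x,z,y)\in D$. Its intersection $L'$ with $\F^t\times\{z\}\times\F^4$ has dimension at least four. If the projection of $L'$ to $\F^t$ is not injective, then $L'$ contains a point $(x,z,y')$ with $y'\ne y$, and this point is in $D$. Otherwise the projection is a flat of dimension at least four. It has two points outside $W_{|z|}$, and these give two points of $L\cap D$.

\item Suppose that $u_1,\dots,u_s$ form a clique. Let $M:\F^s\to\F^t$ be the linear map with $Me_i=v_{u_i}$. Then $\{(Mz,z):z\in\F^s\}\times\F^4$ has codimension $t$ and is disjoint from $D$.

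Conversely, let $K$ be a linear subspace of codimension at most $t$ that is disjoint from $D$. Its projection $K_0$ to $\F^t\times\F^s$ has dimension at least $s$ and is disjoint from $D_0$. As $W_0=\{0\}$, it meets $\F^t\times\{0\}$ only in the origin. Hence $K_0=\{(Mz,z):z\in\F^s\}$ for a linear map $M$. For every $i$ we have $Me_i\in W_1$, say $Me_i=v_{u_i}$. For $i\ne j$ we have $v_{u_i}+v_{u_j}\in W_2$. By linear independence, $u_i$ and $u_j$ are the two endpoints of an edge. So $u_1,\dots,u_s$ form a clique. \qed
\end{enumerate}

\end{document}
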